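# On finite successive supersymmetric rank-1 decompositions of nearly optimal length

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A deflation step subtracts from a real supersymmetric tensor $T$ its orthogonal projection onto a supersymmetric rank-1 tensor. Greedy steps reach zero in finitely many iterations only for orthogonally diagonalizable tensors. We show that, for order $m\ge3$ and dimension $n\ge3$, suitably chosen steps reach zero for every tensor, and we determine how many are needed. Let $s(T)$ be the least number of steps. Let $p(T)$ be the least length of any supersymmetric rank-1 decomposition whose squared coefficients sum to at most $\|T\|^2$. We prove that
$$p(T)\le s(T)\le C_m\,p(T)\qquad\text{and}\qquad s(T)\le(1+\varepsilon)p(T)+C_{m,\varepsilon}\,n^{m-2}\quad(\varepsilon>0).$$
The constants are not explicit and do not depend on $n$. In particular, for fixed $m$, $O(n^{m-1})$ steps always suffice, and this order is necessary for almost every tensor.

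KEY WORDS: higher-order tensors; supersymmetry; deflation; finite termination; canonical decomposition

## 1. INTRODUCTION

Let $\mathscr S_{m,n}$ be the space of real supersymmetric tensors of order $m$ and dimension $n$. The *deflation step* at a unit vector $u$ replaces $T$ by
$$T-\lambda u^m,\qquad \lambda=Tu^m .$$
A sequence of $k$ steps is a *run* of length $k$. Each step is an orthogonal projection, so the final residual $R$ satisfies
$$\|T\|^2=\|R\|^2+\sum_{j=1}^k\lambda_j^2. \tag{1}$$
We call $\sum\lambda_j^2$ the *loss* of the run. A run with $R=0$ is a *finite successive decomposition*. For a symmetric matrix, the eigenvalue decomposition is one, and its length is the rank.

Wang and Qi [1] looked for a higher-order counterpart by choosing each $u$ to maximize $|\lambda|$. They proved that the residuals tend to zero and that the method gives a canonical decomposition of an orthogonally diagonalizable tensor. They also showed by example that it need not do so in general. Linear convergence was established in [2], and robustness near orthogonally diagonalizable tensors in [3].

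Later results on exact decomposition are largely negative. Subtracting a best rank-1 approximation can increase the rank [4]. For $m\ge3$, finitely many steps at eigenvectors of the residuals annihilate a real supersymmetric tensor only if it is orthogonally diagonalizable [5]; see [6] for general tensors.

If non-symmetric terms are allowed, one obtains finite runs from decompositions into mutually orthogonal terms [7]. This device is unavailable here, because $u^m\perp v^m$ forces $u\perp v$. The finite supersymmetric decomposition in [8] obtains its coefficients from a joint least-squares problem instead of deflation.

We ask whether the difficulty lies in deflation itself or only in the choice of the vectors. Define the *successive rank* $s(T)$ as the least length of a finite successive decomposition of $T$. We know of no earlier proof that it is always finite. Define the *Parseval rank* by
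$$p(T)=\min\Big\{r:\ T=\sum_{i=1}^rc_iu_i^m,\ \ \|u_i\|=1,\ \ \sum_{i=1}^rc_i^2\le\|T\|^2\Big\}.$$
Vectors may be repeated, so $p(T)$ is finite. Penalties on $\sum c_i^2$ are a familiar way of excluding diverging components [9]. By (1),
$$\operatorname{rank}T\le p(T)\le s(T),$$
where rank means real symmetric rank. Our results say that (1) is essentially the only restriction that deflation imposes. For $m\ge3$ and $n\ge3$, they are as follows.

- Every tensor satisfies $s(T)\le C_m\,p(T)$. Thus deflation attains the rank up to a constant factor whenever a canonical decomposition has suitably bounded coefficients. There is a corresponding statement for approximation (Theorem 2.1 and Corollary 2.1).
- Every tensor has a successive decomposition of length at most $C_mn^{m-1}$. Almost every tensor requires at least $n^{m-1}/m!$ steps (Corollary 2.1).
- Every tensor satisfies $s(T)\le(1+\varepsilon)p(T)+C_{m,\varepsilon}n^{m-2}$. For fixed $m$, it follows that $s(T)/p(T)\to1$ as $n\to\infty$, uniformly outside a set of measure zero (Theorem 3.1).
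- The additive term cannot be omitted. For $m=3$ and small $\varepsilon$, its order is optimal (Proposition 3.1).

The method first moves part of the norm of $T$ into one fixed tensor $F$ of rank three, which we call the reservoir. Near a zero of the residual, the coefficient of a step can be prescribed by moving its vector slightly. The reservoir supplies such zeros. It lets us subtract prescribed terms, even terms that increase the norm of the rest of the residual. Three final steps remove $F$.

Some ingredients are classical. Many small projections can imitate a rotation with little loss of norm; see, for example, [10]. Lemma 2.4 is a rearrangement lemma of Steinitz type [11]. The estimate in Lemma 2.6 follows an argument of DeVore and Temlyakov [12].

We close the introduction with notation. Throughout, $m\ge3$ and $n\ge3$. Tensors carry the Frobenius inner product and are identified with the forms $x\mapsto Tx^m$. For a subspace $U\subset\mathbb R^n$, let $\mathscr S(U)=\operatorname{span}\{u^m:u\in U\}$, and let $P_U$ be the orthogonal projection onto $\mathscr S(U)$. Thus $P_UT$ is the restriction of the form $T$ to $U$. The *total norm* of a list of tensors is the sum of their norms. The letter $C$ denotes constants that never depend on $n$ or $T$.

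## 2. A FINITE DEFLATION METHOD AND ITS LENGTH

Fix orthonormal vectors $z_1,z_2,z_3$ with span $Z$, and put
$$F=(z_1^m+z_2^m-z_3^m)/\sqrt3 .$$
Then $\|F\|=1$. Let $\Pi$ be the orthogonal projection onto $F^\perp$. If $P_ZE=0$, the steps at $z_1,z_2,z_3$ take $bF+E$ to $E$. We call this *emptying the reservoir*.

A subspace $U$ is *local* if $Z\subset U$ and $\dim U\le4$. A tensor is local if it belongs to $\mathscr S(U)$ for some local $U$. In particular, every supersymmetric rank-1 tensor is local.

Steps at vectors of $U$ depend only on $P_UT$ and change only this component. A run constructed in $\mathscr S(U)$ can therefore be applied to any tensor with that component, with the same loss. Runs also commute with scalar multiplication. Up to isometries fixing $Z$, there are at most two local subspaces, so constants obtained by compactness in $\mathscr S(U)$ do not depend on $n$.

Call $v\in U$ a *regular zero* of $A\in\mathscr S(U)$ if $Av^m=0$ and $Av^{m-1}\ne0$.

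**Lemma 2.1**
Let $U$ be local, and let $A\in\mathscr S(U)$ satisfy $P_ZA=bF$ with $b\ne0$. Then $A$ has regular zeros. The $m$th powers of any non-empty relatively open set of them span the orthogonal complement of $A$ in $\mathscr S(U)$.

*Proof*
The vector $z_1+z_3$ is a regular zero. The form $F$ defines a non-singular complex plane curve and is therefore irreducible. A factorization of $A$ would restrict to a factorization of $bF$, so $A$ is irreducible as well.

The given set of zeros is a real manifold of dimension $\dim U-1$. The common zeros of two coprime forms have dimension at most $\dim U-2$. Hence any $G\in\mathscr S(U)$ that vanishes on this set is divisible by $A$, and so is a scalar multiple of $A$. □

For $0<\beta\le1$, consider the compact set
$$K_\beta=\{A\in\mathscr S(U):\ \|A\|\le1,\ \ P_ZA=bF\text{ with }|b|\ge\beta\}.$$

**Lemma 2.2**
There are $\delta=\delta(m,\beta)\in(0,1]$ and $C=C(m,\beta)\ge1$ with the following property. Let $U$ be local, and let $A\in\mathscr S(U)$ be within distance $\delta$ of $K_\beta$. Let $X\in\mathscr S(U)$ satisfy $X\perp F$ and $\|X\|\le\delta$. Then a run of $\dim\mathscr S(U)-1$ steps in $U$, with loss at most $C\|X\|^2$, takes $A$ to $A-X+\alpha F$ for some $\alpha\in\mathbb R$.

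*Proof*
Fix $A_0\in K_\beta$, and put $d=\dim\mathscr S(U)-1$. Choose unit regular zeros $v_1,\dots,v_d$ of $A_0$ whose powers form a basis of $A_0^\perp$. Through each $v_k$ choose a great circle along which $A_0$ has non-zero derivative at $v_k$.

By the implicit function theorem, for $B$ near $A_0$ and small $\mu$, this circle contains a point $v_k(B,\mu)$ near $v_k$ at which the form $B$ has value $\mu$. The point depends smoothly on $(B,\mu)$.

For $A$ near $A_0$ and small $\mu\in\mathbb R^d$, define
$$R_0=A,\qquad R_k=R_{k-1}-\mu_k\,v_k(R_{k-1},\mu_k)^m .$$
This is a run with loss $\|\mu\|^2$. The smooth map $\Psi(A,\mu)=\Pi(A-R_d)$ satisfies $\Psi(A,0)=0$. Its derivative in $\mu$ at $(A_0,0)$ is
$$\mu\longmapsto\Pi\sum_k\mu_kv_k^m .$$
Since $A_0\cdot F\ne0$, the map $\Pi$ is injective on $A_0^\perp$. The derivative is thus an isomorphism onto $\mathscr S(U)\cap F^\perp$.

Consequently $\Psi(A,\mu)=X$ has a smooth local solution $\mu(A,X)$ with $\mu(A,0)=0$. It satisfies $\|\mu\|^2\le C\|X\|^2$ near $(A_0,0)$. Compactness of $K_\beta$ makes the constants uniform. □

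The next lemma has no smallness assumption. It moves a fixed fraction of any local component into the reservoir.

**Lemma 2.3**
There are $N$ and $\gamma\in(0,1]$, depending only on $m$, with the following property. Let $U$ be local and $A=bF+G\in\mathscr S(U)$, where $G\perp F$. Then a run of at most $N$ steps in $U$ takes $A$ to $b'F$, where
$$b'^2\ge b^2+\gamma\|G\|^2 .$$

*Proof*
Assume $G\neq0$, and take $\delta,C$ from Lemma 2.2 with $\beta=1$. A product of non-zero forms is non-zero, so compactness gives $\gamma_1\in(0,1)$ such that
$$\max_{u\in U,\ \|u\|=1}|(Gu^m)(Fu^m)|\ge3\gamma_1\|G\| \tag{2}$$
for all $G\in\mathscr S(U)$.

*Case 1: $\|G\|\le\delta|b|$.* Put $\theta=1/(C+1)$. Apply Lemma 2.2 to $A/|b|$ and $X=\theta G/|b|$. After rescaling, the result is $b_1F+(1-\theta)G$, and (1) gives
$$b_1^2\ge b^2+\big(2\theta-(C+1)\theta^2\big)\|G\|^2=b^2+\theta\|G\|^2 .$$
The hypothesis of this case persists, and repetition never decreases the modulus of the coefficient of $F$. Perform the operation $J$ times, where $C(1-\theta)^{2J}\le\theta/2$. Then remove the remaining $(1-\theta)^JG$ by one more application of Lemma 2.2. This gives $b'^2\ge b^2+\frac\theta2\|G\|^2$.

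*Case 2: $\delta|b|<\|G\|\le|b|/\gamma_1$.* A step at a unit zero $v$ of $F$ preserves $b$ and replaces $G$ by $G'=G-(Gv^m)v^m$.

We can choose $v$ with $0<|Gv^m|<\|G\|$. Indeed, Lemma 2.1 gives a regular zero with $Gv^m\ne0$. If $|Gv^m|=\|G\|$, then $G$ is a multiple of $v^m$, and a different nearby unit zero will do.

These strict inequalities are open conditions on $G$. By compactness, there is $\kappa>0$, depending only on $m$, such that some choice gives
$$\kappa\|G\|\le\|G'\|\le(1-\kappa)\|G\| .$$
A bounded number of such steps brings the norm of this component into $[\kappa\delta|b|,\delta|b|]$. Case 1 now increases $b^2$ by at least
$$\tfrac\theta2\kappa^2\delta^2b^2\ge\tfrac\theta2\kappa^2\delta^2\gamma_1^2\|G\|^2 .$$

*Case 3: $|b|<\gamma_1\|G\|$.* Take the step at a maximizer in (2). The result is $b_1F+G_1$, with $G_1\perp F$ and
$$b_1=b\big(1-(Fu^m)^2\big)-(Gu^m)(Fu^m).$$
Hence $|b_1|\ge2\gamma_1\|G\|$, while $\|G_1\|\le\|A\|\le2\|G\|$. One of the previous cases applies and gives $b'^2\ge b_1^2\ge b^2+3\gamma_1^2\|G\|^2$. □

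To use Lemma 2.2 repeatedly, we must make the prescribed terms small and put them in a good order.

**Lemma 2.4**
(1) Let $0<h\le1$. A list of $r$ tensors of total norm at most $\Lambda$ can be subdivided, by splitting its members into equal parts, into at most $r+2(1+\Lambda^2)/h^2$ tensors whose squared norms sum to at most $h^2$.

(2) Any tensors $X_1,\dots,X_M$ with sum $X$ can be ordered so that, for all $k$,
$$\Big\|\sum_{j\le k}X_j-\frac kMX\Big\|^2\le\sum_{j=1}^M\|X_j\|^2 .$$

*Proof*
For (1), split each non-zero member $X_i$ into $\lceil\|X_i\|(1+\Lambda)/h^2\rceil$ parts. Each part has norm at most $h^2/(1+\Lambda)$, which gives the assertion.

For (2), the tensors $X_j-X/M$ sum to zero, and their squared norms sum to at most $\sum\|X_j\|^2$. At each stage, the unused ones sum to the negative of the current partial sum. One of them therefore has non-positive inner product with that sum. Choose it next. The squared norm of the partial sum increases by at most the squared norm of the chosen tensor. □

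**Lemma 2.5**
Let $0<\beta\le1$, $\zeta>0$ and $\delta=\delta(m,\beta)$. Suppose that $R=bF+E$, that $\|R\|\le1$, and that $E,E'\perp F$ satisfy
$$\max\{\|P_ZE\|,\|P_ZE'\|\}\le\delta/2,\qquad \max\{\|E\|^2,\|E'\|^2\}\le\|R\|^2-2\beta^2 .$$
Suppose also that $E-E'=\Pi(X_1+\dots+X_r)$, where $r\ge1$ and the $X_i$ are local tensors of total norm at most $\Lambda$. Then a run with loss at most $\zeta$ and length at most $C(m,\beta,\zeta)(r+\Lambda^2)$ takes $R$ to $b'F+E'$ for some $b'$.

*Proof*
Take $C$ from Lemma 2.2, and choose $0<h\le\delta/2$ with $(C+3)h\le\min\{\beta^2,\zeta\}$. Subdivide and order the local tensors $\Pi X_i$ by Lemma 2.4. Subtract the parts one at a time using Lemma 2.2.

We check inductively that the lemma applies. Let $b_kF+E_k$, with $E_k\perp F$, be the current residual. The tensor $E_k$ is within $h$ of the segment joining $E$ and $E'$, so $\|P_ZE_k\|\le\delta$. The loss so far is at most $Ch^2$. By (1),
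$$b_k^2\ge2\beta^2-Ch^2-2h-h^2\ge\beta^2 .$$
Thus every local component of the residual is within $\delta$ of $K_\beta$. The next part has norm at most $h$, so it can be subtracted. Lemma 2.4(1) bounds the length. □

It remains to fill the reservoir. Let $\|T\|=1$, and suppose that
$$A=\sum_{i=1}^rc_iu_i^m,\qquad\|u_i\|=1,\qquad\Lambda=\sum_{i=1}^r|c_i|,\qquad\|T-A\|\le1-\eta,$$
where $0<\eta\le1$.

**Algorithm 2.1**

*Initial step:* Choose $\sigma>0$ with $\sigma^2\le\eta/8$, and a local subspace $U_0$. Let $\mathcal U$ consist of $U_0$ and the subspaces $Z+\operatorname{span}\{u_i\}$. Apply Lemma 2.3 in $U_0$. Put $\Delta_0=P_{U_0}T$, $E^{(0)}=T-\Delta_0$ and $k=0$.

*Iterative step:* If $\sum_{j\le k}\|\Delta_j\|^2\ge\sigma^2$, stop. Otherwise, choose $U_{k+1}\in\mathcal U$ to maximize $\|P_UE^{(k)}\|$, and apply Lemma 2.3 in $U_{k+1}$. Put
$$\Delta_{k+1}=P_{U_{k+1}}E^{(k)},\qquad E^{(k+1)}=E^{(k)}-\Delta_{k+1},$$
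and increase $k$ by one.

**Lemma 2.6**
The algorithm stops at some $k=K\le1+10\sigma^2\Lambda^2/\eta^2$. Its run has length at most $N(K+1)$. The residual is $bF+E$, where
$$E=T-\sum_{j=0}^K\Delta_j,\qquad P_ZE=0,\qquad\|E\|^2=1-\sum_{j=0}^K\|\Delta_j\|^2,\qquad b^2\ge\gamma\sigma^2 .$$
If $\dim U_0=4$ and $\|P_{U_0}T\|\le\sigma$, the last subspace can be replaced by another local subspace so that, in addition, $\sum_j\|\Delta_j\|^2=\sigma^2$.

*Proof*
The description of the residual follows from Lemma 2.3 and orthogonality. Put $d_j=\|\Delta_j\|$. If the algorithm does not stop at $k$, then $\|E^{(k)}\|\ge1-\eta/8$. Take the inner product of
$$E^{(k)}=(T-A)+A-\sum_{j\le k}\Delta_j$$
with $E^{(k)}$. The choice of $U_{k+1}$ gives
$$\|E^{(k)}\|^2\le(1-\eta)\|E^{(k)}\|+d_{k+1}\Big(\Lambda+\sum_{j\le k}d_j\Big).$$
Therefore
$$d_{k+1}\ge\frac{\eta}{2(\Lambda+\sigma\sqrt{k+1})}.$$
If the algorithm does not stop at $k\ge1$, summing the squares of these bounds for $d_1,\dots,d_k$ yields
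$$\sigma^2>\frac{k\eta^2}{8(\Lambda^2+\sigma^2k)}.$$
Since $8\sigma^4\le\eta^2/8$, this implies $k<10\sigma^2\Lambda^2/\eta^2$.

The last assertion is immediate if $K=0$. Otherwise, $U_{K-1}$ and $U_K$ both have dimension four, and $P_{U_{K-1}}E^{(K-1)}=0$. Move $U$ continuously from the first to the second through four-dimensional local subspaces. At some point $\|P_UE^{(K-1)}\|^2=\sigma^2-\sum_{j<K}d_j^2$. Use this subspace in the last iteration. □

We can now prove the first main result.

**Theorem 2.1**
Let $m,n\ge3$ and $0<\eta\le1$. Let $T\in\mathscr S_{m,n}$ be non-zero, and let $A=\sum_{i=1}^rc_iu_i^m$, with unit vectors $u_i$, satisfy $\|T-A\|\le(1-\eta)\|T\|$. Then there is a run from $T$ of length at most
$$C(m,\eta)\left(r+\frac{(\sum_i|c_i|)^2}{\|T\|^2}\right)$$
whose residual has norm at most $\|T-A\|$.

*Proof*
Normalize $\|T\|=1$. Apply Algorithm 2.1 with $U_0=Z$ and $\sigma^2=\eta/8$, and let $R=bF+E$ be its residual. If $\|E\|\le\|T-A\|$, empty the reservoir and stop.

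Otherwise, put $E'=(I-P_Z)(T-A)$ and $2\beta^2=\gamma\sigma^2$. Then $P_ZE=P_ZE'=0$, and
$$\|E'\|^2\le\|E\|^2\le\|R\|^2-2\beta^2 .$$
Moreover,
$$E-E'=A-\sum_{j=0}^K\Delta_j+P_Z(T-A).$$
The left side is orthogonal to $F$. The right side is a sum of $r+K+2$ local tensors of total norm at most $\Lambda+\sqrt{K+1}+1$. Lemma 2.5 with $\zeta=1$ takes $R$ to $b'F+E'$. Emptying the reservoir leaves $E'$.

The bound on $K$ shows that the total length is at most $C(m,\eta)(r+\Lambda^2)$. □

A suitable input decomposition is always available by polarization. Write $\operatorname{Sym}$ for symmetrization. A *fibre* of an array is a vector obtained by fixing all its indices except the last.

**Lemma 2.7**
Suppose that $G=\operatorname{Sym}G'$, where $G'$ has at most $M$ non-zero fibres in some orthonormal basis. Then $G$ is a sum of at most $2^{m-1}M$ supersymmetric rank-1 tensors of total norm at most $(m^m/m!)\sqrt M\,\|G'\|$.

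In particular, if $Y$ has codimension $q$ and $P_YG=0$, then $G$ is a sum of at most $C_mqn^{m-2}$ such tensors of total norm at most $C_m\sqrt{qn^{m-2}}\,\|G\|$.

*Proof*
For unit vectors $v_1,\dots,v_m$, the identity
$$\operatorname{Sym}(v_1\circ\dots\circ v_m)=\frac1{2^{m-1}m!}\sum_{\epsilon_2,\dots,\epsilon_m=\pm1}\epsilon_2\cdots\epsilon_m\,(v_1+\epsilon_2v_2+\dots+\epsilon_mv_m)^m$$
gives a decomposition of total norm at most $m^m/m!$. Apply it to each fibre and use the Cauchy–Schwarz inequality.

For the second statement, let the first $q$ basis vectors span $Y^\perp$. Every non-zero entry of $G$ has an index at most $q$. If $i_1\le q$, put
$$G'_{i_1\dots i_m}=\frac{m\,G_{i_1\dots i_m}}{\#\{l:i_l\le q\}},$$
and set all other entries to zero. Then $\operatorname{Sym}G'=G$ and $\|G'\|\le m\|G\|$. There are at most $qn^{m-2}$ non-zero fibres. □

Let $\|T\|_*$ be the least total norm of a supersymmetric rank-1 decomposition of $T$.

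**Corollary 2.1**
For $m,n\ge3$ and $T\in\mathscr S_{m,n}$, the following hold.

1. $p(T)\le s(T)\le C_m\,p(T)$.
2. $s(T)\le C_mn^{m-1}$. Outside a set of measure zero,
$$s(T)\ge p(T)\ge\frac1n\binom{n+m-1}{m}\ge\frac{n^{m-1}}{m!}.$$
3. Suppose that $T=\sum_{i=1}^rc_iu_i^m$, with unit $u_i$ and $\sum c_i^2\le B\|T\|^2$, where $B\ge1$. Then $s(T)\le C_mBr$. One may take $B=1$ if $m$ is even and all $c_i$ are positive, whatever the angles between the vectors.
4. Suppose that a $k$-term approximation with unit vectors and $\sum c_i^2\le\|T\|^2$ has error at most $\|T\|/2$. Then some run of length at most $C_mk$ has no larger error.
5. For every $k\ge1$, some run of length at most $C_mk$ has residual norm at most $2\|T\|_*/\sqrt k$.

*Proof*
Statements 1, 3 and 4 follow from Theorem 2.1 and $(\sum|c_i|)^2\le r\sum c_i^2$. In the special case of statement 3, all terms have non-negative mutual inner products.

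For the upper bound in statement 2, use Lemma 2.7 with $G'=T$. For the lower bound, sums of $r$ terms depend smoothly on $rn$ parameters. They form a null set when $rn<\dim\mathscr S_{m,n}$.

For statement 5, sample $k$ terms from a decomposition of total norm $\|T\|_*$, as in Maurey's argument [13]. This gives a $k$-term approximation of total norm $\|T\|_*$ and error at most $\|T\|_*/\sqrt k$. If that bound is at most $\|T\|/2$, apply Theorem 2.1. Otherwise the empty run suffices. □

*Remark 2.1*
The construction requires no best rank-1 approximation. Apart from linear algebra and comparisons over finite lists, it solves systems of polynomial equations and inequalities whose size depends only on $m$. Theorem 2.1 takes a decomposition as input, so it does not compute the rank. For the bound $C_mn^{m-1}$, that input is supplied explicitly by Lemma 2.7. We make no claim about bit complexity or floating-point performance.

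## 3. THE ASYMPTOTICALLY SHARP LENGTH

The preceding method uses several steps for each prescribed term. We now show that one step per term is asymptotically enough when the number of terms is large compared with $n^{m-2}$.

**Theorem 3.1**
For $m\ge3$ and $\varepsilon>0$, there is $C_{m,\varepsilon}$ such that every $T\in\mathscr S_{m,n}$, $n\ge3$, satisfies
$$p(T)\le s(T)\le(1+\varepsilon)p(T)+C_{m,\varepsilon}n^{m-2}.$$

By Corollary 2.1(2), it follows that $s(T)=(1+o(1))p(T)$ for fixed $m$ as $n\to\infty$, uniformly outside a null set.

The proof needs three lemmas. The first replaces a term $cy^m$ by a single step $c(y+z)^m$ with $z\in Z$. It leaves enough freedom in $z$ to prevent the errors from accumulating.

**Lemma 3.1**
Let $0<\beta,\tau\le1$. There are $\delta'=\delta'(m,\beta,\tau)>0$ and a finite set $\Omega=-\Omega\subset Z$ of vectors of norm less than $\tau$ with the following property.

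For a unit vector $y\perp Z$, put
$$U=Z+\operatorname{span}\{y\},\qquad\mathcal L(y)=\frac1{|\Omega|}\sum_{z\in\Omega}(y+z)^m .$$
Suppose that $A\in\mathscr S(U)$ satisfies $\|A-bF\|\le\delta'$, where $\beta\le|b|\le1$, and let $|c|\le\delta'$. Then there is a finite set $\Omega'\subset Z$ of vectors of norm less than $\tau$ such that:

1. For each $z\in\Omega'$, the step at $(y+z)/\|y+z\|$ subtracts exactly $c(y+z)^m$ from $A$. Its loss is at most $(1+\tau^2)^mc^2$.
2. The tensor $\Pi\mathcal L(y)$ lies in the convex hull of $\{\Pi(y+z)^m:z\in\Omega'\}$.

*Proof*
Consider the vectors $z\in Z$ with $0<\|z\|<\tau$ and $Fz^m=0$. The positive multiples of the corresponding $y+z$ form an open set of regular zeros of $F$ in $U$. By Lemma 2.1, we can choose a finite symmetric set $\Omega$ of these vectors such that the powers $(y+z)^m$ span $\mathscr S(U)\cap F^\perp$. By isometry, the same set works for every $y$.

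These powers affinely span
$$\mathcal A=\{G\in\mathscr S(U):G\perp F,\ Gy^m=1\}.$$
Their mean is therefore interior to their convex hull, relative to $\mathcal A$. Since $\Pi(y+z)^m\in\mathcal A$ for every $z\in Z$, statement 2 holds for every sufficiently small perturbation $\Omega'$ of $\Omega$.

Through each point of $\Omega$, choose a correspondingly short segment in $Z$ at whose ends $F$ has opposite signs. If $\delta'$ is small enough, the function
$$z\longmapsto A(y+z)^m-c\|y+z\|^{2m}$$
also has opposite signs at the ends. Choose one of its zeros on each segment to form $\Omega'$. At such a zero, the coefficient of the step is $c\|y+z\|^m$. This proves statement 1. □

The mean discrepancy can be corrected with few terms.

**Lemma 3.2**
Let $S=\sum c_iy_i^m$, where the $y_i$ are unit vectors orthogonal to $Z$. Then
$$H=\sum_ic_i\big(\mathcal L(y_i)-y_i^m\big)$$
is a sum of at most $C_mn^{m-2}$ supersymmetric rank-1 tensors of total norm at most $C_mn^{(m-2)/2}\|S\|$.

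*Proof*
Let $\mu_k$ be the mean of $z^k$ over $\Omega$. Then $\|\mu_k\|\le1$, and $\mu_k=0$ for odd $k$. Let $\operatorname{Tr}$ denote contraction of two indices. Since the $y_i$ are unit vectors,
$$H=\sum_{1\le j\le m/2}\binom m{2j}\operatorname{Sym}(\mu_{2j}\circ\operatorname{Tr}^jS),\qquad\|\operatorname{Tr}^jS\|\le n^{j/2}\|S\| .$$
Use a basis containing $z_1,z_2,z_3$. If $2j<m$, the array $\mu_{2j}\circ\operatorname{Tr}^jS$ has at most $3^{2j}n^{m-2j-1}$ non-zero fibres. Lemma 2.7 gives total norm at most $C_mn^{(m-j-1)/2}\|S\|$.

If $2j=m$, there are boundedly many fibres, and the total norm is at most $C_mn^{m/4}\|S\|$. In this case $m\ge4$, so $m/4\le(m-2)/2$. □

The last lemma orders the terms in batches so that the reservoir is never exhausted.

**Lemma 3.3**
For $0<\xi<1$, there are an integer $L$ and $\theta>0$, depending only on $m$ and $\xi$, with the following property. Let $S=\sum c_iy_i^m$, with unit vectors $y_i$ in a subspace $Y$. Suppose that $1\le\rho\le2^m$, $a\le1$, and
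$$\|S\|^2\le a,\qquad\rho\sum_ic_i^2\le a .$$
Suppose also that every unit $y\in Y$ satisfies
$$|Sy^m|\le\theta,\qquad\sum_ic_i^2\langle y_i,y\rangle^2\le\theta^2 .$$
Then the indices can be partitioned into $I_1,\dots,I_L$ so that the tensors $E_l=\sum_{k>l}\sum_{i\in I_k}c_iy_i^m$ satisfy, for $1\le l\le L$,
$$\|E_l\|^2+\rho\sum_{k\le l}\sum_{i\in I_k}c_i^2\le a+\xi, \tag{3}$$
$$\max_{y\in Y,\ \|y\|=1}|E_ly^m|\le\xi,\qquad\|E_{l-1}-E_l\|\le\xi,\qquad\sum_{i\in I_l}c_i^2\le\xi^2 . \tag{4}$$

*Proof*
Take $L=\lceil2/\xi^2\rceil$, and give the indices independent uniform labels in $\{1,\dots,L\}$. Put $\omega=\sum c_i^2$. The hypotheses imply
$$\Gamma:=\sum_{i,j}c_i^2c_j^2\langle y_i,y_j\rangle^2\le\theta^2 .$$
Fix a set $J$ of $tL$ labels. Let $S_J$ and $\omega_J$ be the corresponding partial sums of $S$ and $\omega$. Then
$$S_J=tS+G,\qquad G=\sum_i\epsilon_ic_iy_i^m,$$
where the $\epsilon_i$ are independent and centred, $|\epsilon_i|\le1$, and $\mathbb E\epsilon_i^2=t(1-t)$. Direct expansion gives
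$$\mathbb E(\omega_J-t\omega)^2\le\Gamma,\qquad\mathbb E(S\cdot G)^2\le\theta^2,\qquad\mathbb E\big(\|G\|^2-t(1-t)\omega\big)^2\le6\Gamma .$$

For unit $y$, we have $|Gy^m|^2\le y^\top By$, where
$$B=\sum_{i,j}\epsilon_i\epsilon_jc_ic_j\langle y_i,y_j\rangle^{m-1}y_iy_j^\top .$$
In $\mathbb E\|B\|^2$, only terms whose four indices pair up survive. Each of the three pairings contributes at most $\Gamma$ in absolute value. Hence $\mathbb E\max_y|Gy^m|^4\le3\theta^2$.

There are at most $2^L$ sets $J$. For any $\kappa>0$, Markov's inequality therefore shows that, if $\theta$ is small enough in terms of $L$ and $\kappa$, some labelling satisfies
$$\omega_J\le t\omega+\kappa,\qquad\max_y|S_Jy^m|\le\kappa,$$
$$\|S_J\|^2\le t^2\|S\|^2+t(1-t)\omega+\kappa\le ta+\kappa$$
for every $J$. Take $\kappa=\xi^2/2^{m+1}$. Applying these inequalities to initial intervals, final intervals and singletons gives (3) and (4). □

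*Proof of Theorem 3.1*
Normalize $\|T\|=1$. Write $p=p(T)$, and fix a decomposition attaining it. Its total norm is at most $\sqrt p$.

With $N,\gamma$ from Lemma 2.3, put
$$\sigma^2=\min\Big\{\frac18,\ \frac{\varepsilon}{28+10N}\Big\},\qquad3\beta^2=\gamma\sigma^2 .$$
Choose $\tau\in(0,1]$ such that $\rho=(1+\tau^2)^m$ satisfies $\rho(1-3\sigma^2)\le1-\sigma^2$. Take $\delta$ and $\delta'$ from Lemmas 2.2 and 3.1.

Next choose $\xi$ sufficiently small compared with $\beta^2,\delta,\delta'$. The required factors depend only on $m$ and appear below. Finally, take $L,\theta$ from Lemma 3.3. All these choices depend only on $m$ and $\varepsilon$.

Corollary 2.1 covers bounded $n$, so we may assume $\lfloor n/4\rfloor\ge\sigma^{-2}$. Among $\lfloor n/4\rfloor$ disjoint coordinate subspaces of dimension four, there is then one, $U_0$, with $\|P_{U_0}T\|\le\sigma$. Choose $Z\subset U_0$.

*Step 1: fill the reservoir.* Apply Lemma 2.6 with $A=T$ and $\eta=1$, using its last assertion. After at most $N(2+10\sigma^2p)$ steps, the residual is $R^0=bF+E$, where
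$$\|E\|^2=1-\sigma^2,\qquad\|R^0\|^2\ge1-\sigma^2+3\beta^2 . \tag{5}$$

Each $P_{Z^\perp}\Delta_j$ has rank at most one. Thus $P_{Z^\perp}E$ has a decomposition with $M\le(1+10\sigma^2)p+2$ terms whose squared coefficients sum to at most $1+\sigma^2$.

Split each of the $\lceil8\sigma^2M\rceil$ largest terms into two equal parts. This multiplies the sum of squares by at most $1-4\sigma^2$. We obtain
$$P_{Z^\perp}E=\sum_{i=1}^ra_iw_i^m,\qquad\|w_i\|=1,\qquad\sum_ia_i^2\le1-3\sigma^2,\qquad r\le(1+28\sigma^2)p+5 .$$

*Step 2: remove a bounded number of directions.* Let $Ey$ denote the contraction of $E$ with $y$ in one index. The positive semidefinite quadratic forms
$$y\longmapsto\|Ey\|^2,\qquad y\longmapsto\sum_ia_i^2\langle w_i,y\rangle^2$$
have trace at most one. Each has at most $\theta^{-2}$ eigenvalues exceeding $\theta^2$. There is therefore a subspace $Y\subset Z^\perp$, of codimension at most $3+2\theta^{-2}$, on which both are bounded by $\theta^2\|y\|^2$.

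Project the $w_i$ onto $Y$, discard zero terms, and normalize. This gives
$$E_0:=P_YE=\sum_ic_iy_i^m$$
with at most $r$ terms. The hypotheses of Lemma 3.3 hold with $a=1-\sigma^2$. Fix the resulting batches and tensors $E_l$.

Since $P_Y(E-E_0)=0$ and $\|E_0\|\le\|E\|$, Lemmas 2.7 and 2.5 take $R^0$ to a tensor $b_0F+E_0$. They use at most $C_{m,\varepsilon}n^{m-2}$ steps, and we choose their loss to be at most $\xi/2$.

*Step 3: subtract one batch.* Suppose that the component of the residual orthogonal to $F$ is $E_{l-1}$. Put $S=E_{l-1}-E_l$, and form $H$ from this batch as in Lemma 3.2. Then
$$S=\sum_{i\in I_l}c_i\Pi\mathcal L(y_i)-\Pi H . \tag{6}$$
By Lemmas 3.2 and 2.4, we may write $-\Pi H$ as a sum of at most $C_{m,\varepsilon}n^{m-2}$ local tensors, orthogonal to $F$, whose squared norms sum to at most $h^2$. Here we choose $h\le\xi$ so that $C(m,\beta)h^2\le\xi/(4L)$, with $C(m,\beta)$ from Lemma 2.2.

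Order the combined list in (6) by Lemma 2.4. Since $\|\mathcal L(y_i)\|\le2^{m/2}$, (4) shows that all its partial sums have norm at most $C_m\xi$.

Process the list in this order. Subtract each part of $-\Pi H$ by Lemma 2.2. For a term $c_i\Pi\mathcal L(y_i)$, take one of the single steps supplied by Lemma 3.1. This introduces the error
$$D_i=c_i\Pi\big((y_i+z)^m-\mathcal L(y_i)\big),\qquad P_YD_i=0,\qquad\|D_i\|\le2^{1+m/2}|c_i| .$$
The convex hull of the available errors contains zero. We can therefore choose $z$ so that $D_i$ has non-positive inner product with the error accumulated in this batch. The accumulated error $D$ then always satisfies
$$\|D\|^2\le2^{m+2}\sum_{i\in I_l}c_i^2\le2^{m+2}\xi^2 .$$

At the end of the list, the component orthogonal to $F$ is $E_l-D$. Since $P_YD=0$, Lemmas 2.7 and 2.5 take it to $E_l$. This uses at most $C_{m,\varepsilon}n^{m-2}$ further steps, with loss at most $\xi/(4L)$.

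*Step 4: verify the hypotheses used in Step 3.* We argue inductively along the run. Before each item of the list, and before the final correction, write the residual as $R=bF+\widetilde E$ with $\widetilde E\perp F$. The preceding bounds give
$$\|\widetilde E-E_l\|\le C_m\xi . \tag{7}$$
The loss since $R^0$ is at most
$$\rho\sum_{k\le l}\sum_{i\in I_k}c_i^2+\xi .$$
Combining this with (1), (3), (5) and (7), we obtain
$$\|R\|^2-\max\{\|\widetilde E\|^2,\|E_l\|^2\}\ge3\beta^2-C_m\xi\ge2\beta^2 .$$
In particular, $\beta\le|b|\le1$.

Since $P_ZE_l=0$, (7) gives $\|P_Z\widetilde E\|\le C_m\xi\le\delta/2$. Also $h\le\xi\le\delta$. These are the hypotheses needed for Lemmas 2.2 and 2.5.

For $U=Z+\operatorname{span}\{y_i\}$, we have $P_UE_l=(E_ly_i^m)y_i^m$. Hence (4) and (7) give
$$\|P_UR-bF\|\le C_m\xi\le\delta',\qquad|c_i|\le\xi\le\delta' .$$
Thus Lemma 3.1 applies as well.

After the last batch, $E_L=0$, and we empty the reservoir. There have been at most $r$ steps from Lemma 3.1. The total length is at most
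$$N(2+10\sigma^2p)+r+C_{m,\varepsilon}n^{m-2}\le(1+\varepsilon)p+C'_{m,\varepsilon}n^{m-2}. \qquad\square$$

Finally, we show that an additive term is necessary. The example is an orthogonal sum of copies of the rank-two example in [1], taken in arbitrary order $m$.

**Proposition 3.1**
Let $m\ge3$, and let $n\ge4$ be even. Choose pairs of unit vectors $x_j,y_j$ in $n/2$ mutually orthogonal planes, with $\langle x_j,y_j\rangle=1/2$. Then $T=\sum_j(x_j^m+y_j^m)$ satisfies
$$p(T)=n,\qquad s(T)\ge\Big(1+\frac{4^{-m}}{128}\Big)n .$$

*Proof*
The first unfolding of $T$ has rank $n$, and $\|T\|^2=n(1+2^{-m})$. Hence $p(T)=n$. Consider a successive decomposition of length $n+k$.

We use the following case of the splitting theorem of Lovitz and Petrov [14]. Suppose that the non-zero vectors $v_i$, at least two in number, span a space of dimension $d$, and that their $m$th powers span a space of dimension at most $m(d-1)$. Then the powers can be partitioned into two non-empty sets whose spans form a direct sum.

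Call the lines through the $x_j$ and $y_j$ *basic*. Subtract the defining decomposition of $T$ from the successive one, and collect terms on equal lines. Suppose that $e$ basic and $f$ non-basic lines retain non-zero coefficients.

Split this linear relation into parts that split no further. Each part is linearly dependent. If it has $e'$ basic and $f'$ non-basic lines, spanning dimension $d$, then $d\ge\max\{e',2\}$ and
$$e'+f'\ge m(d-1)+2\ge3d-1 .$$
Thus $f'\ge3e'/2$, and summation gives $f\ge3e/2$.

Each of the other $n-e$ basic lines occurs in the run. Consequently $n+k\ge n-e+f$, so $e\le2k$. The same count shows that at most $k$ of these other lines occur more than once.

Call a step *exact* if it is the only step on a basic line and subtracts precisely the corresponding term of $T$. There are at least $n-3k$ exact steps and at most $4k$ other steps. At least $n/2-3k$ pairs have both of their steps exact.

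In each such pair, let $x$ be the vector used first. Initially $Tx^m=1+2^{-m}$. Just before its step, the residual has value $1$ at $x$. All earlier exact steps are orthogonal to $x$. The non-exact terms $\lambda_iw_i^m$ must therefore satisfy
$$\sum_i|\lambda_i|\,|\langle w_i,x\rangle|^m\ge2^{-m}.$$
The selected vectors $x$ are orthonormal. Summing over them and using (1) gives
$$2^{-m}(n/2-3k)\le\sum_i|\lambda_i|\le\sqrt{4k}\,\|T\|\le\sqrt{8kn}.$$
Either $k>n/12$, or this inequality gives $k\ge4^{-m}n/128$. Both cases prove the assertion. □

*Remark 3.1*
For $m=3$ and sufficiently small $\varepsilon$, Proposition 3.1 shows that the additive term in Theorem 3.1 has optimal order. We do not determine its optimal order for $m\ge4$, or the best constant in Corollary 2.1(1). For $n=2$, our results apply after embedding in $\mathbb R^3$, so the vectors of the run may then leave the original plane.
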